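# SIGNAL PROPAGATION IN HYPERBOLIC NEURAL NETWORKS WITHOUT JACOBI FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much geometry is needed to locate the transition between contraction and expansion in a hyperbolic residual network? Anonymous (2027) determined the intrinsic singular values along an aligned trajectory by solving the Jacobi equation and transporting frames through the layers. We prove the same theorem, at full strength, from the product rule. On the hyperboloid, the transverse directions at all depths form one fixed vector space, on which every layer acts by the same scalar. The Taylor coefficients of this scalar show that the transition is unique. We also recover the accompanying perturbation theorem, with its original constants, using one scalar inequality in place of an invariant cone.

## 1 INTRODUCTION

The sensitivity of a deep network is governed by a product of layer differentials. On a curved manifold these differentials act between different tangent spaces. An analysis must therefore compute each factor and then relate the spaces on which the factors act.

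Consider residual layers $F_\ell(x)=\exp^\kappa_x(hV_\ell(x))$ on hyperbolic space of curvature $-\kappa^2$. The main theorem of Anonymous (2027, Theorem 4.1) concerns an aligned trajectory with speed $v$, transverse damping $a$ and longitudinal damping $b$. The singular values at depth $L$ are $(1-b)^L$ and $|G(z,a)|^L$, where

$$G(z,a)=\cosh z-a\frac{\sinh z}{z},\qquad z=\kappa hv.$$

The maximal growth rate changes sign exactly once, at $a=z\tanh(z/2)$. The original proof computes the factors with Jacobi fields and relates them by cumulative parallel transport.

Both tools can be dispensed with. For $\kappa=1$, a step of length $z$ in the unit direction $e$ sends $x$ to $(\cosh z)x+(\sinh z)e$. Perturb $x$ by a transverse vector $w$. To first order, the damping hypothesis leaves $z$ unchanged and moves $e$ by $-aw/z$. The output therefore moves by $G(z,a)w$. This is a multiple of the same ambient vector $w$, so it can be passed directly to the next layer.

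This note contributes the following.

1. We prove the aligned theorem, including its threshold, without the curvature tensor, the Jacobi equation or moving frames.
2. We prove the perturbation theorem of Anonymous (2027, Theorem 4.2) from the same calculation and an inequality valid for all tangent vectors.

The statements of both theorems are due to that paper. None of its results is used in our proofs.

## 2 RELATED WORK

**Differentials of residual layers.** Exponential-map residual networks were formulated by Katsman et al. (2023). In numerical analysis the same map is the geodesic explicit Euler step, whose stability in constant curvature is studied by Ghirardelli et al. (2025). Their equations (9)–(14) contain the one-layer differential. Their derivation and that of Anonymous (2027) are the closest we know, and they follow the same route. A variation through geodesics satisfies the Jacobi equation, and symmetry of the connection supplies its initial derivative. The constant-curvature tensor then decouples the equation in a parallel frame, where it is solved. We replace these steps with one differentiation of an explicit function.

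**Calculations on the hyperboloid.** Differentiating in the ambient Minkowski space is a classical technique, and we claim no novelty for it. Dyatlov et al. (2014, Section 3.3) use it to obtain the differential of the geodesic flow at a fixed time. Our identity (5) is that calculation with a time and direction that depend on the base point. Loustau (2020) treats explicit variations of geodesics on the hyperboloid in an exercise. Klein et al. (2026, Appendix A.3) differentiate the exponential map at the origin directly. Here the technique serves a second purpose, since it also removes the need to identify transverse spaces across depth.

**Growth of perturbed products.** Anonymous (2027) obtains robust expansion from an invariant cone, citing Bochi & Gourmelon (2008) for the method. Replacing a cone by an indefinite Lyapunov function is an idea found in Lewowicz (1980) and Wojtkowski (2001), who work with quadratic forms. The antinorms used by Guglielmi & Protasov (2011) play a related role. We apply this idea to a difference of two norms.

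## 3 PRELIMINARIES

**Hyperbolic geometry.** Fix $d\ge2$ and $\kappa>0$. Equip $\mathbb R^{d+1}$ with the form $\langle x,y\rangle=-x^0y^0+\sum_{j=1}^d x^jy^j$, and let

$$\mathbb H^d_\kappa=\{x:\langle x,x\rangle=-\kappa^{-2},\ x^0>0\}.$$

The tangent space at $x$ is $x^\perp$. The form is positive definite there and defines the norm $\|\cdot\|$. We use two basic facts about this model (see Lee, 2018). First, $\nabla_\xi V$ is the tangential part of the ordinary derivative of $V$ in the direction $\xi$. Second, the geodesic from $x$ with unit initial velocity $e$ is

$$\exp_x^\kappa(te)=\cosh(\kappa t)\,x+\kappa^{-1}\sinh(\kappa t)\,e. \tag{1}$$

**Residual dynamics and intrinsic sensitivity.** Let $h>0$ and let $V_0,V_1,\dots$ be $C^1$ tangent vector fields. Put

$$F_\ell(x)=\exp_x^\kappa(hV_\ell(x)),\qquad x_{\ell+1}=F_\ell(x_\ell),\qquad \Phi_L=F_{L-1}\circ\dots\circ F_0.$$

Singular values and operator norms refer to the tangent norms. Write $\lambda_L=L^{-1}\log\|D\Phi_L(x_0)\|_{\rm op}$, and write $\lambda_{\max}$ for its limit when it exists.

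**Residual directions and scales.** We assume $V_\ell(x_\ell)\ne0$ throughout and set

$$e_\ell=\frac{V_\ell(x_\ell)}{\|V_\ell(x_\ell)\|},\qquad z_\ell=\kappa h\|V_\ell(x_\ell)\|,\qquad s(z)=\frac{\sinh z}{z}.$$

The transverse space $E_\ell=\{x_\ell,e_\ell\}^\perp\subset\mathbb R^{d+1}$ has dimension $d-1$. Each tangent vector at $x_\ell$ splits orthogonally as $ue_\ell+w$ with $u\in\mathbb R$ and $w\in E_\ell$. The two projections are denoted by $\Pi_{\ell,\parallel}$ and $\Pi_{\ell,\perp}$.

The velocity of a geodesic is parallel by definition. Hence the parallel transport of $e_\ell$ to $x_{\ell+1}$ is the velocity of (1) at that point,

$$e_\ell^+=\kappa\sinh z_\ell\;x_\ell+\cosh z_\ell\;e_\ell. \tag{2}$$

## 4 THE CURVATURE-DEPENDENT TRANSITION

We begin with the aligned case. The statement includes the threshold, which the original paper establishes within its proof.

**Theorem 4.1** (Anonymous, 2027). *Let $v,\alpha,\beta>0$ satisfy $a:=h\alpha<2$ and $b:=h\beta<1$, and put $z=\kappa hv$. Assume that, for every $\ell$,*

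$$\|V_\ell(x_\ell)\|=v,\qquad e_{\ell+1}=e_\ell^+,\qquad \nabla V_\ell(x_\ell)=-\beta\Pi_{\ell,\parallel}-\alpha\Pi_{\ell,\perp}.$$

*Then $D\Phi_L(x_0)$ has singular values $(1-b)^L$, once, and $|G(z,a)|^L$, repeated $d-1$ times. Consequently,*

$$\lambda_{\max}=\log\max\{1-b,\ |G(z,a)|\}. \tag{3}$$

*The equation $a=z_*\tanh(z_*/2)$ has exactly one positive solution, and $\lambda_{\max}$ is negative, zero or positive according as $z<z_*$, $z=z_*$ or $z>z_*$.*

*Proof.* See Appendix A. □

The second theorem lets the speed vary, the direction turn, and the covariant derivative couple the two components. Fix $a\in(0,2)$ and $b\in(0,1)$, and write

$$q=1-b,\qquad G_\ell=G(z_\ell,a),\qquad \Delta_\ell=h\nabla V_\ell(x_\ell)+b\Pi_{\ell,\parallel}+a\Pi_{\ell,\perp}.$$

**Theorem 4.2** (Anonymous, 2027). *Let $Z<\infty$, $\eta\ge0$ and $0\le\delta<2$. Assume that, for every $\ell$,*

$$0<z_\ell\le Z,\qquad \|\Delta_\ell\|_{\rm op}\le\eta,\qquad \|e_{\ell+1}-e_\ell^+\|\le\delta.$$

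*Put $K=\sup_\ell\max\{q,|G_\ell|\}$, $g=\inf_\ell|G_\ell|$ and $\varepsilon=\delta K+s(Z)\eta$.*

1. *If $K+\varepsilon<1$, then $\|D\Phi_L(x_0)\|_{\rm op}\le(K+\varepsilon)^L$ for all $L$. Hence $\limsup_L\lambda_L\le\log(K+\varepsilon)<0$.*
2. *If $g>1$ and $\varepsilon<\min\left\{\frac{g-1}{\sqrt2},\frac{g-q}{2\sqrt2}\right\}$, then $\|D\Phi_L(x_0)\|_{\rm op}\ge(g-\sqrt2\varepsilon)^L$ for all $L$. Hence $\liminf_L\lambda_L\ge\log(g-\sqrt2\varepsilon)>0$.*

*Proof.* See Appendix A. □

### 4.1 COMPARISON WITH THE ORIGINAL ARGUMENT

| Step | Anonymous (2027) | This note |
|---|---|---|
| One layer | Jacobi equation, solved in a parallel frame | Product rule applied to (1) |
| Composition | Conjugation by cumulative parallel transport | A scalar acting on one fixed subspace |
| Threshold | Two-sided inequality, a bound on $z\coth(z/2)$, and monotonicity of $z\tanh(z/2)$ | Signs of the Taylor coefficients of $G$ |
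| Robust expansion | Recursive frames, cone invariance, and growth inside the cone | One inequality for all tangent vectors |

The shorter argument also gives two small refinements. The upper bound in Theorem 4.2 holds with $K+s(Z)\eta$ in place of $K+\varepsilon$, so contraction requires no restriction on turning. Moreover, $G(\cdot,a)$ is increasing, so its extrema on an interval are its endpoint values. The interval enclosures of $G$ used in the original experiments can thus be replaced by two evaluations.

## 5 VALIDATION ON AN EXPLICIT LAYER

The following example checks the gain independently and is not used in the proofs. Write the hyperbolic plane of curvature $-1$ as $dt^2+\cosh^2t\,dp^2$. Fix $\rho>0$ and take $V=(v-\beta(t+\rho))\partial_t$. At $t=-\rho$, this field has speed $v$ and transverse damping $a=z\tanh\rho$.

The $t$-lines are unit-speed geodesics, so the layer is

$$F(t,p)=(t+z-b(t+\rho),\ p).$$

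Its gains at $t=-\rho$ can be read from the metric. They are $1-b$ and

$$\frac{\cosh(z-\rho)}{\cosh\rho}=\cosh z-\tanh\rho\,\sinh z=G(z,a).$$

The transverse gain equals one precisely when the step lands at the mirror point $t=\rho$. This means $\rho=z/2$, which is the threshold $a=z\tanh(z/2)$.

## 6 CONCLUSIONS AND FUTURE WORK

The aligned transition follows from the formula for a geodesic, the product rule and a power series. Its robust version needs one further scalar inequality. Other hyperbolic layers given by explicit Lorentzian formulas can be differentiated in the same way, and it would be useful to know which of them preserve a fixed transverse space.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system. It reports no numerical experiments or machine verification.

## A PROOFS

*Proof of Theorem 4.1.*

**One layer.** This step uses only $V_\ell(x_\ell)\ne0$, and we drop the index $\ell$ within it. Near the trajectory point, $r=\kappa h\|V\|$ and $e=V/\|V\|$ are $C^1$ functions of $x$, and

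$$\kappa hV=re,\qquad F=\cosh r\;x+\kappa^{-1}\sinh r\;e. \tag{4}$$

Let a dot denote the ordinary derivative at that point along $\xi=ue+w$. Write $h\nabla_\xi V=u'e+w'$, where $w,w'\in E$.

Differentiating $\langle e,e\rangle=1$ and $\langle e,x\rangle=0$ gives $\langle\dot e,e\rangle=0$ and $\langle\dot e,x\rangle=-u$. Thus $\dot e-\kappa^2ux\in E$. Comparing the $e$- and $E$-components of $\kappa h\dot V=\dot re+r\dot e$ now yields

$$\dot r=\kappa u',\qquad \dot e=\kappa^2ux+\kappa w'/r.$$

By the product rule and (2),

$$\begin{aligned}
DF[\xi]&=\cosh r\,(ue+w)+\sinh r\,(\kappa ux+w'/r)+u'e^+\\
&=(u+u')\,e^++\cosh r\;w+s(r)\,w'.
\end{aligned}\tag{5}$$

**Composition.** The hypotheses say that $r=z$, $u'=-bu$, $w'=-aw$ and $e_\ell^+=e_{\ell+1}$. So (5) becomes

$$DF_\ell(x_\ell)[ue_\ell+w]=(1-b)u\,e_{\ell+1}+G(z,a)\,w.$$

By (1) and (2), the independent vectors $x_{\ell+1},e_{\ell+1}$ lie in the plane spanned by $x_\ell,e_\ell$. Hence $E_{\ell+1}=E_\ell$, and the formula iterates:

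$$D\Phi_L(x_0)[ue_0+w]=(1-b)^Lu\,e_L+G(z,a)^L\,w\qquad(w\in E_0).$$

Since $e_0$ and $e_L$ are unit vectors orthogonal to $E_0$, this gives the singular values and (3).

**Threshold.** Expand

$$G(z,a)=(1-a)+\sum_{n\ge1}\frac{2n+1-a}{(2n+1)!}\,z^{2n}.$$

Every coefficient in the sum is positive. On $z\ge0$, the function $G$ therefore increases continuously and strictly from $1-a\in(-1,1)$ to infinity. It equals $1$ at a unique $z_*>0$, with $|G|<1$ before $z_*$ and $G>1$ after it. As $0<1-b<1$, the signs of $\lambda_{\max}$ follow from (3). Finally, for $z>0$ the equation $G=1$ reads $a=z(\cosh z-1)/\sinh z=z\tanh(z/2)$. □

*Proof of Theorem 4.2.*

**Contraction.** For $\xi=ue_\ell+w$ with $w\in E_\ell$, put $y=qu\,e_\ell^++G_\ell w$. By (5),

$$DF_\ell(x_\ell)\xi-y=\langle\Delta_\ell\xi,e_\ell\rangle\,e_\ell^++s(z_\ell)\,\Pi_{\ell,\perp}\Delta_\ell\xi.$$

By (1) and (2), the space $E_\ell$ is tangent at $x_{\ell+1}$ and orthogonal to $e_\ell^+$. Since $1\le s(z_\ell)\le s(Z)$, we obtain

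$$\|y\|\le K\|\xi\|,\qquad \|DF_\ell(x_\ell)\xi-y\|\le s(Z)\eta\|\xi\|. \tag{6}$$

Each layer differential thus has norm at most $K+s(Z)\eta\le K+\varepsilon$, which proves part 1.

**Expansion.** On the tangent space at $x_\ell$, define

$$N_\ell(ue_\ell+w)=\|w\|-|u|.$$

This function is $\sqrt2$-Lipschitz, by the triangle inequality and $|u|+\|w\|\le\sqrt2\,\|ue_\ell+w\|$.

Let $R$ be the rotation of the tangent space at $x_{\ell+1}$ that takes $e_\ell^+$ to $e_{\ell+1}$ and fixes the orthogonal complement of their span. If the two vectors coincide, take $R=I$. Then $\|R-I\|_{\rm op}=\|e_{\ell+1}-e_\ell^+\|\le\delta$. By (6), the vector $DF_\ell(x_\ell)\xi$ lies within $\varepsilon\|\xi\|\le\varepsilon(|u|+\|w\|)$ of

$$Ry=qu\,e_{\ell+1}+G_\ell Rw,\qquad Rw\in E_{\ell+1}.$$

Put $\mu=g-\sqrt2\varepsilon$. The hypotheses say that $\mu>1$ and $q+\sqrt2\varepsilon<\mu$. Consequently, for every $\xi$,

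$$N_{\ell+1}\big(DF_\ell(x_\ell)\xi\big)\ \ge\ g\|w\|-q|u|-\sqrt2\varepsilon\,(|u|+\|w\|)\ \ge\ \mu\,N_\ell(\xi).$$

Iterating from a unit vector $\xi\in E_0$ gives $\|D\Phi_L(x_0)\xi\|\ge N_L(D\Phi_L(x_0)\xi)\ge\mu^L$. This proves part 2. □

## B LIMITATIONS

The calculation relies on the explicit geodesics of a space of constant curvature. Jacobi fields remain the natural tool when the curvature varies. Both theorems concern first-order sensitivity along one trajectory, and we do not revisit the neural parameterization, neighborhood estimates or learning experiments of Anonymous (2027).
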